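\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Rr}{\mathcal{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A Short Regret Proof for Ranking in Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Shidani, Deligiannidis and Doucet for RankUCB, an optimistic algorithm for ordering items under generalized linear rewards. The usual argument bounds the regret by confidence widths, truncates them, and sums them with the elliptical potential lemma. We compare the error at each position directly with the increment of a log-determinant. The squared confidence radius grows by at least the same increment, so completing a square finishes the estimate. The proof needs no auxiliary lemma and lowers the leading constant from $2\sqrt2$ to $4/\sqrt3$. A brief extension gives the original constant when only the true mean rewards are bounded.
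\end{abstract}

\section{Introduction}
In a \textit{generalized linear bandit}, the mean reward of an action is a known increasing function of an unknown linear score. \citet{filippi} analyzed an upper confidence bound (UCB) algorithm for this model, building on linear bandit work such as \citet{dani}, and \citet{abbasi} obtained the confidence radius that is now standard. \citet{source} brought these methods to ranking. Their learner fills $L$ positions in each round, and the reward at a position depends on its item and on the preceding one. Their main result, Theorem~1 of that paper, bounds the regret of an algorithm called RankUCB.

Their proof follows the textbook route \citep[Chapter~19 and its exercises]{book}, which is the simplest earlier argument we know. It has three intermediate stages. A mean value matrix and an inequality between matrix products bound the diameter of the confidence set. The regret is then bounded by the widths $\|x_t\|_{V_{t-1}^{-1}}$, truncated at one. Finally, the elliptical potential lemma sums the truncated widths by means of the rank-one determinant formula. The truncation requires either a lower bound on the radius or an extra maximum in the result, as in \citet[Lemma~2]{gray}. \citet{carpentier} give another proof of the potential lemma, through the inequalities of Weyl and von Neumann. \citet{yahmed} avoid the lemma in linear bandits, but they need a curved action set, whereas ours is finite.

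\subsection{Our Contribution}
We replace the three stages by one estimate. Suppose that in some round the algorithm overestimates the reward at a position by $\varepsilon$, and that the log-determinant of that position's design matrix increases by $\gamma$. In the notation of Section~\ref{sec:ucb}, we show that
\[
\varepsilon^2\le \tfrac{16}{3}\,(c_2/c_1)^2\,\beta_T\,\gamma .
\]
The proof evaluates the old and the new design matrix on a single vector, the error of the optimistic parameter. It uses no mean value matrix, confidence width, rank-one determinant formula or truncation, and it holds however small the radius is.

Optimism and the telescoping log-determinant are retained from the classical proof. Pairing a monotone map with the parameter error is standard; see \citet[Proposition~4.1]{juditsky} for generalized linear models. The comparison between a determinant ratio and a Rayleigh quotient appears in \citet[Lemma~15]{abbasi}, where it serves to reduce the number of policy updates. Working with the updated design matrix is familiar from \citet{hazan}. We prove what we use of these facts. The step that we have not seen elsewhere is the use of the radius's own growth to dispense with truncation.

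\section{Notation and Setting}
There are $K$ items with vectors $v_1,\dots,v_K\in\R^d$, and an initial vector $v_0\in\R^d$. An action is a list $a=(a^1,\dots,a^L)\in\A=[K]^L$, and we put $a^0=0$. Position $l$ has a known weight $w_l\in\R$, a known link function $f^l$, and an unknown parameter $\theta^l$ in a compact set $\Theta\subset\R^d$. The features and mean rewards are
\[
x^l(a)=v_{a^l}+w_lv_{a^{l-1}},\qquad
\mu^l(a)=f^l(\langle\theta^l,x^l(a)\rangle),\qquad
\mu(a)=\sum_{l=1}^L\mu^l(a).
\]
In round $t$ the learner plays $a_t$ and sees $r_t^l=\mu^l(a_t)+\eta_t^l$ for every $l$. The noise variables are independent, centered and $1$-subgaussian. We write $x_t^l=x^l(a_t)$ and $\|x\|_V^2=x^{\top}Vx$.

With $a_\star$ a maximizer of $\mu$, the regret is
\[
\Rr_T=\sum_{t=1}^T\big(\mu(a_\star)-\mu(a_t)\big).
\]
\citet{source} speak of expected regret. Their bound holds with high probability and has a random right-hand side, and this sum of gaps in expected reward is the quantity that their argument controls.

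\section{Regret of the Ranking UCB Algorithm}\label{sec:ucb}
We begin with the confidence sets. Fix $\lambda>0$ and $\delta\in(0,1)$, and define for $t\ge0$
\begin{align*}
V_t^l&=\lambda I+\sum_{s\le t}x_s^l(x_s^l)^{\top}, &
g_t^l(\theta)&=\lambda\theta+\sum_{s\le t}f^l(\langle\theta,x_s^l\rangle)\,x_s^l,\\
\Gamma_t^l&=\log\det(V_t^l/\lambda), &
\sqrt{\beta_t^l}&=\sqrt\lambda\,\rho_l+\sqrt{2\log(1/\delta)+\Gamma_t^l}.
\end{align*}
Here $\rho_l$ is any number between $\|\theta^l\|_2$ and the bound $m_2$ of Assumption~\ref{ass:bounds}; the original choice is $\rho_l=\|\theta^l\|_2$. The confidence set after $t$ rounds is
\[
\Cc_t^l=\Big\{\theta\in\Theta:\ \Big\|g_t^l(\theta)-\sum_{s\le t}r_s^lx_s^l\Big\|_{(V_t^l)^{-1}}\le\sqrt{\beta_t^l}\Big\}.
\]

\begin{lemma}\label{lem:conf}
For each $l$, with probability at least $1-\delta$ we have $\theta^l\in\Cc_t^l$ for all $t\ge0$.
\end{lemma}

The regret proof does not use this lemma, because the original theorem takes simultaneous coverage of all positions as a hypothesis. The lemma shows that this hypothesis can always be met by putting $\delta/L$ in place of $\delta$ in the radii. Appendix~\ref{app:conf} recalls its standard proof.

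In round $t$, RankUCB plays a list $a_t$ that maximizes
\[
U_t(a)=\sum_{l=1}^LU_t^l(a),\qquad\text{where}\qquad
U_t^l(a)=\max_{\theta\in\Cc_{t-1}^l}f^l(\langle\theta,x^l(a)\rangle).
\]
It finds this list as a longest path in a layered graph, but only the maximizing property matters here. Let $I_l$ be the smallest interval containing $\langle\theta,x^l(a)\rangle$ for all $\theta\in\Theta$ and $a\in\A$. Our hypotheses are as follows.

\begin{assumption}\label{ass:bounds}
(a) $\|v_i\|_2\le m_1$ for $0\le i\le K$. (b) $\|\theta^l\|_2\le m_2$ for all $l$. (c) $|f^l|\le1$ on $I_l$ for all $l$. (d) The event $E=\{\theta^l\in\Cc_{t-1}^l\text{ for all }t\in[T],\ l\in[L]\}$ has probability at least $1-\delta$.
\end{assumption}

\begin{assumption}\label{ass:link}
There are constants $0<c_1\le1\le c_2$ such that, for all $l$ and all $z\ge z'$ in $I_l$,
\[
c_1(z-z')\le f^l(z)-f^l(z')\le c_2(z-z').
\]
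\end{assumption}

These are the assumptions of \citet{source}, restricted to the scores that can occur. That paper requires $|f^l(\langle\theta^l,x\rangle)|\le1$ and $c_1\le\dot f^l(\langle\theta^l,x\rangle)\le c_2$ for every $x\in\R^d$. When $\theta^l\ne0$, both conditions concern the whole real line, where they are incompatible. Read literally, they therefore force every $\theta^l$, and hence the regret, to vanish. The restriction to $I_l$ removes this degeneracy. One may go further and bound only the true means $\mu^l(a)$. Theorem~\ref{thm:unbounded} in Appendix~\ref{app:unbounded} proves the original bound under that weakest reading as well.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:bounds} and~\ref{ass:link} hold. On the event $E$, and so with probability at least $1-\delta$, RankUCB has
\begin{equation}\label{eq:main}
\Rr_T\le\frac{4}{\sqrt3}\,\frac{c_2}{c_1}\,L\sqrt{dT\beta_T\log\Big(1+\frac{TM^2}{d\lambda}\Big)},
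\end{equation}
where $M=(1+\max_l|w_l|)\,m_1$ and $\sqrt{\beta_T}=\sqrt\lambda\,m_2+\sqrt{2\log(1/\delta)+\max_l\Gamma_T^l}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The original bound is \eqref{eq:main} with the larger constant $2\sqrt2$ in place of $4/\sqrt3$.\footnote{Like the original analysis, we treat the first round as optimistic, although the original pseudocode starts from zero edge weights. An arbitrary first list adds at most $2L$ to \eqref{eq:main}. The gain in the constant absorbs this once the expression under the square root is at least $15$. Some such proviso is necessary. Take $T=d=m_1=m_2=1$, $w_l=0$, $f^l(z)=z$, $\Theta=[-1,1]$, $\theta^l=1$, $v_1=0$, $v_2=1$ and $\delta=e^{-\lambda/2}$. The list $(1,\dots,1)$ has regret $L$, while $\beta_T=4\lambda$ and the bound tends to zero with $\lambda$.} The proof uses the form of the features only through $\|x_t^l\|_2\le M$. With the corresponding $M$, it also covers rewards that depend on a window of preceding items.

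\section{Conclusion}
The regret bound for RankUCB reduces to a scalar inequality for one position in one round. The log-determinant in the confidence radius, which is there to guarantee coverage, also absorbs the term that is usually handled by truncation. The resulting argument is shorter, has a smaller constant, and needs neither differentiable links nor a convex parameter set.

\appendix

\section{Proofs for RankUCB}
\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}
We follow the method of mixtures, as in \citet{abbasi}.

\begin{proof}
Drop the index $l$ and let $S_t=\sum_{s\le t}\eta_sx_s$. For each $z\in\R^d$, the process $\exp\big(\langle z,S_t\rangle-\frac12\sum_{s\le t}\langle z,x_s\rangle^2\big)$ is a nonnegative supermartingale starting at one. So is its average over $z\sim\mathcal N(0,\lambda^{-1}I)$, which is
\[
\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\R^d}\exp\Big(\langle z,S_t\rangle-\tfrac12\|z\|_{V_t}^2\Big)\,dz
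=\exp\Big(\tfrac12\|S_t\|_{V_t^{-1}}^2-\tfrac12\Gamma_t\Big).
\]
By Ville's maximal inequality, with probability at least $1-\delta$ this average never exceeds $1/\delta$. In that case the true parameter $\theta$ satisfies, for every $t$,
\[
\Big\|g_t(\theta)-\sum_{s\le t}r_sx_s\Big\|_{V_t^{-1}}
=\|\lambda\theta-S_t\|_{V_t^{-1}}
\le\sqrt\lambda\,\|\theta\|_2+\sqrt{2\log(1/\delta)+\Gamma_t}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Work on $E$, so that $U_t^l\ge\mu^l$. Put
\[
\varepsilon_t^l=U_t^l(a_t)-\mu^l(a_t)\ge0,\qquad \gamma_t^l=\Gamma_t^l-\Gamma_{t-1}^l\ge0 .
\]
Fix $t$ and $l$, and write $\gamma=\gamma_t^l$, $b=\beta_{t-1}^l>0$ and $u=\big(c_1\varepsilon_t^l/(2c_2)\big)^2$. Assumption~\ref{ass:bounds}(c) gives $u\le1$. Since $(p+\sqrt s)^2-s$ is nondecreasing in $s$ for $p\ge0$, the definition of the radius gives
\begin{equation}\label{eq:radius}
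b+\gamma\le\beta_t^l\le\beta_T .
\end{equation}
We claim that $u\le\frac43\beta_T\gamma$, and may assume $u>0$.

Drop the index $l$ from $f,g,V,x$ and $\theta$. Let $\tilde\theta\in\Cc_{t-1}^l$ attain $U_t^l(a_t)$, and let $h=\tilde\theta-\theta\ne0$. By Assumption~\ref{ass:link} applied to each summand, and then by the Cauchy--Schwarz inequality and $\theta,\tilde\theta\in\Cc_{t-1}^l$,
\begin{align*}
c_1\|h\|_{V_{t-1}}^2
&\le\lambda\|h\|_2^2+\sum_{s<t}\big(f(\langle\tilde\theta,x_s\rangle)-f(\langle\theta,x_s\rangle)\big)\langle h,x_s\rangle\\
&=\langle h,\,g_{t-1}(\tilde\theta)-g_{t-1}(\theta)\rangle
\le2\sqrt b\,\|h\|_{V_{t-1}} .
\end{align*}
Thus $\|h\|_{V_{t-1}}^2\le4b/c_1^2$, whereas $\langle h,x_t\rangle^2\ge(\varepsilon_t^l/c_2)^2=4u/c_1^2$.

The eigenvalues of $V_t^{-1/2}V_{t-1}V_t^{-1/2}$ lie in $(0,1]$. Their product $e^{-\gamma}$ is therefore at most the smallest of them, which is at most the Rayleigh quotient at $V_t^{1/2}h$. Hence
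\begin{equation}\label{eq:det}
1-\gamma\le e^{-\gamma}\le\frac{\|h\|_{V_{t-1}}^2}{\|h\|_{V_{t-1}}^2+\langle h,x_t\rangle^2}\le\frac{b}{b+u}.
\end{equation}
Rearranging, using \eqref{eq:radius} and completing the square, we get
\[
u\le\gamma(b+u)\le\beta_T\gamma+\gamma(u-\gamma)\le\beta_T\gamma+\frac{u^2}{4}\le\beta_T\gamma+\frac u4 .
\]
This proves the claim, that is, $(\varepsilon_t^l)^2\le\frac{16}{3}(c_2/c_1)^2\beta_T\gamma_t^l$.

It remains to sum. Since $\mu(a_\star)\le U_t(a_\star)\le U_t(a_t)$, the regret in round $t$ is at most $\sum_l\varepsilon_t^l$. The increments $\gamma_t^l$ telescope, so
\begin{equation}\label{eq:sum}
\Rr_T^2\le LT\sum_{l,t}(\varepsilon_t^l)^2\le\frac{16}{3}\Big(\frac{c_2}{c_1}\Big)^2LT\beta_T\sum_{l=1}^L\Gamma_T^l .
\end{equation}
The eigenvalues of $V_T^l/\lambda$ have arithmetic mean at most $1+TM^2/(d\lambda)$, and hence so is their geometric mean bounded. Thus $\Gamma_T^l\le d\log(1+TM^2/(d\lambda))$, and \eqref{eq:main} follows.
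\end{proof}

\section{Generalization: Unbounded Link Functions}\label{app:unbounded}
For a link such as the identity, it is natural to bound only the true mean rewards. A single optimistic value can then be very large. The original proof passes at this point from a truncated sum over positions to a sum of truncated terms, an inequality that fails when one term dominates. We supply the missing step by exchanging items between the played list and the optimal one. \citet{takemura} use a related exchange for semi-bandits with partition matroid constraints.

\begin{theorem}\label{thm:unbounded}
Replace Assumption~\ref{ass:bounds}(c) by the condition $|\mu^l(a)|\le1$ for all $l\in[L]$ and $a\in\A$. Then Theorem~\ref{thm:main} holds with the constant $2\sqrt2$ in place of $4/\sqrt3$.
\end{theorem}

\begin{proof}
Work on $E$ with the notation of Appendix~\ref{app:main}. Fix $t$ and let $J=\{l:\varepsilon_t^l>6\}$. Form a list $a$ by taking the items of $a_t$ at positions $l-1$ and $l$ for each $l\in J$, and the items of $a_\star$ elsewhere. Then $U_t^l(a)=\mu^l(a)+\varepsilon_t^l$ for $l\in J$. Also $\mu^l(a)=\mu^l(a_\star)$ unless $l$ is within distance one of $J$, and each of these at most $3|J|$ positions loses at most $2$. Therefore
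\[
\mu(a_t)+\sum_l\varepsilon_t^l=U_t(a_t)\ge U_t(a)\ge\mu(a)+\sum_{l\in J}\varepsilon_t^l\ge\mu(a_\star)-6|J|+\sum_{l\in J}\varepsilon_t^l ,
\]
so the regret in round $t$ is at most $\sum_l\min\{\varepsilon_t^l,6\}$. By the summation in \eqref{eq:sum}, it now suffices to show that
\[
\min\{\varepsilon_t^l,6\}^2\le8\,(c_2/c_1)^2\beta_T\gamma,\qquad\text{where }\gamma=\gamma_t^l .
\]
This is clear if $\beta_T\gamma\ge6$. Otherwise we use \eqref{eq:radius} and \eqref{eq:det}, neither of which needed Assumption~\ref{ass:bounds}(c). They give $\gamma<\beta_T$ and $u\le(\beta_T-\gamma)(e^\gamma-1)$. Since $(2k+1)!\ge6^k$ and $\gamma^2/6\le\gamma/\beta_T<1$,
\[
e^\gamma-1\le2\sinh\gamma\le2\gamma\sum_{k\ge0}\Big(\frac{\gamma^2}{6}\Big)^k\le\frac{2\beta_T\gamma}{\beta_T-\gamma}.
\]
Hence $u\le2\beta_T\gamma$, which is $(\varepsilon_t^l)^2\le8(c_2/c_1)^2\beta_T\gamma$.
\end{proof}

\end{document}
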